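# A short proof of bias compression for mixed models, with explicit bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized least squares can remove much of the bias that unobserved individual effects cause in longitudinal models. Lockwood and McCaffrey traced this "bias compression" to a theorem about factor models: as measurements accumulate, the inverse covariance matrix times the loading matrix tends uniformly to zero. This article proves their theorem, under its original hypotheses, by expanding one matrix product and discarding two positive semidefinite terms. The proof needs no matrix inversion formula, singular value decomposition or auxiliary lemma. It gives an explicit bound that does not involve the number of factors and has the best possible constant.

**Keywords and phrases:** longitudinal data, mixed models, factor models, bias compression, matrix inequalities.

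## Contents

1. Introduction
2. Bias Compression in the Standard Case
3. Extension to the General Model
4. Examples
5. Discussion
6. Appendix A

## 1. Introduction

Repeated measurements on an individual carry information about traits that the analyst cannot observe. A mixed model places these traits in the error term, so its estimates are generally biased when the traits are correlated with the covariates. Working with student test scores, Lockwood and McCaffrey (6) showed why the bias can nevertheless be small. The traits enter it only through $R^{-1}A$, where $R$ is the error covariance matrix and $A$ holds the loadings of the measurements on the traits. Their main theorem gives two conditions under which the elements of this product vanish uniformly as the number of measurements $T$ grows.

The same product appears in several literatures. In psychometrics it determines the weights of regression factor scores, whose convergence is governed by essentially the same eigenvalue condition (5; 9). In econometrics, Avarucci and Zaffaroni (1) use the fact that its squared norm is $O(1/T)$ for strong factors. In high-dimensional regression it describes the effect of hidden confounders on the coefficients, and explicit bounds are known (2; 3; 8). The shortest earlier argument we know is in Appendix C.1 of Scheidegger, Guo and Bühlmann (8), which follows Lemma 2 of Guo, Ćevid and Bühlmann (3) and treats factors with identity covariance. Like the proof in (6), it computes the product by the Woodbury inversion formula and then examines singular values.

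The purpose of this article is to show that the product need not be computed. If $\Psi$ is the residual covariance matrix, multiplying out $R\Psi^{-1}R$ shows that it dominates a large multiple of $AA'$. Cancelling $R$ on each side and reading the diagonal then gives the theorem.

Section 2 presents the idea for a single additive individual effect. Section 3 states the general model and the theorem, and Section 4 gives two examples. Section 5 compares the argument with its predecessors. The complete proof is in Appendix A.

## 2. Bias Compression in the Standard Case

For symmetric matrices, write $P\succeq Q$ if $x'Px\ge x'Qx$ for every vector $x$. Directly from the definition, this implies $GPG'\succeq GQG'$ for any conforming $G$, and $P_{ii}\ge Q_{ii}$ for every $i$. Also, $P\succeq pI$ when $p$ is the smallest eigenvalue of $P$. We need no other facts about this ordering.

In the standard model, each of a student's $T$ scores contains the same individual effect, of variance $\nu^2>0$, and an independent residual of variance $\sigma^2>0$. The covariance matrix for one student is $R_1=\nu^2\mathbf 1\mathbf 1'+\sigma^2I$, and the vector of interest is $b=R_1^{-1}\mathbf 1$. Squaring $R_1$ gives

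$$R_1^2=T\nu^4\,\mathbf 1\mathbf 1'+2\nu^2\sigma^2\,\mathbf 1\mathbf 1'+\sigma^4I\;\succeq\;T\nu^4\,\mathbf 1\mathbf 1'.$$

Multiplying on the left and right by $R_1^{-1}$ yields $I\succeq T\nu^4\,bb'$, so the length of $b$ is at most $1/(\nu^2\sqrt T)$. The exact length is $\sqrt T/(T\nu^2+\sigma^2)$, so discarding the two terms costs nothing asymptotically. The general proof is this calculation with the inverse residual covariance inserted between the two copies of $R_1$.

## 3. Extension to the General Model

### *3.1. Model Specification*

Following (6), the $T$ scores of student $i=1,\dots,n$ satisfy

$$Y_i=Z_i\theta+A_1\delta_i+\epsilon_i. \tag{1}$$

Here $Z_i$ holds the covariates and $A_1$ is a $(T\times d)$ loading matrix of rank $d$. The factors $\delta_i$ and residuals $\epsilon_i$ have mean zero and are independent of each other and across students. Their covariance matrices $S_1$ and $\Psi_1$ are positive definite. As in (6), $S_1$ is fixed, while $A_1$ and $\Psi_1$ depend on $T$. The error covariance for one student is

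$$R_1=A_1S_1A_1'+\Psi_1. \tag{2}$$

Stack the students to form $Y$, $Z$, $\delta$ and $\epsilon$, and put $A=I_n\otimes A_1$ and $R=I_n\otimes R_1$. If $Z$ has full column rank and $E(\epsilon\mid Z)=0$, the mixed model estimator $\widehat\theta=(Z'R^{-1}Z)^{-1}Z'R^{-1}Y$ has bias

$$E(\widehat\theta\mid Z)-\theta=(Z'R^{-1}Z)^{-1}Z'\,(R^{-1}A)\,E(\delta\mid Z). \tag{3}$$

### *3.2. The Bias Compression Theorem*

Let $\lambda>0$ be the smallest eigenvalue of $A_1'\Psi_1^{-1}A_1$, and let $s>0$ be the smallest eigenvalue of $S_1$. The following is the theorem of (6), with a bound added.

**Theorem.** *In the model of Section 3.1, suppose that:*

1. *$\lambda\to\infty$ as $T\to\infty$; and*
2. *for some constant $C$ not depending on $T$, every row of the symmetric root $\Psi_1^{-1/2}=(a_{it})$ satisfies $\sum_{t=1}^T|a_{it}|<C$.*

*Then every element of $R^{-1}A$ is less than $C/(s\sqrt\lambda)$ in absolute value. In particular, the elements tend to zero uniformly as $T\to\infty$.*

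Before using either condition, the proof shows that the elements $b_{ij}$ of $R_1^{-1}A_1$ satisfy

$$\sum_{j=1}^d b_{ij}^2\;\le\;\frac{(\Psi_1^{-1})_{ii}}{\lambda s^2},\qquad i=1,\dots,T. \tag{4}$$

Uniform convergence therefore holds whenever $\max_i(\Psi_1^{-1})_{ii}=o(\lambda s^2)$, even if $d$ and $S_1$ change with $T$.

## 4. Examples

The examples illustrate Equation 4 and play no part in the proof.

**Example 1** (Sharpness)**.** Take $d=1$, $S_1=s$, $\Psi_1=\sigma^2I$ and $A_1=(\sqrt T,0,\dots,0)'$. Then $\lambda=T/\sigma^2$, and condition 2 holds for every $C>1/\sigma$. Equation 4 gives $|b_{11}|\le1/(s\sqrt T)$, while the exact value is $b_{11}=\sqrt T/(sT+\sigma^2)$. The ratio tends to one. Hence neither Equation 4 nor the bound in the theorem can be multiplied by a constant smaller than one.

**Example 2** (Autoregressive residuals)**.** Let $(\Psi_1)_{tu}=\sigma^2\phi^{|t-u|}$ with $|\phi|<1$, and let $\mu$ be the smallest eigenvalue of $A_1'A_1$. The familiar tridiagonal inverse of $\Psi_1$ has diagonal elements at most $(1+\phi^2)/\{\sigma^2(1-\phi^2)\}$. The absolute row sums of $\Psi_1$, and hence its eigenvalues, are at most $K=\sigma^2(1+|\phi|)/(1-|\phi|)$, so $\lambda\ge\mu/K$. Equation 4 gives

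$$|b_{ij}|\le\frac{\sqrt{1+\phi^2}}{(1-|\phi|)\,s\sqrt\mu}.$$

Thus $\mu\to\infty$ suffices, and $\Psi_1^{-1/2}$ never has to be evaluated.

## 5. Discussion

The arguments of (6) and (8) share a plan. With $X=\Psi_1^{-1/2}A_1S_1^{1/2}$, proving the full theorem by that plan takes four steps:

1. Derive $R_1^{-1}A_1=\Psi_1^{-1/2}X(I+X'X)^{-1}S_1^{-1/2}$ from the inversion formula.
2. Show that $X(I+X'X)^{-1}$ has singular values $x/(1+x^2)$, where $x$ ranges over those of $X$.
3. Transfer condition 1 from $A_1'\Psi_1^{-1}A_1$ to $X'X$. This is Lemma 1 of (6), and it does not arise in (8), where $S_1=I$.
4. Pass back through the outer factors to bound individual elements.

The push-through identity (4) shortens the first step but leaves the others. The proof in Appendix A replaces the first three steps by one multiplication and the fourth by reading a diagonal. It makes no change of variables, and a matrix square root appears only because condition 2 is stated in terms of one.

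The contribution here is the proof. The theorem belongs to Lockwood and McCaffrey, and the rate $\lambda^{-1/2}$ is implicit in their argument and explicit in (8). Expanding a square and dropping a nonnegative cross term is also an old device. It is, for instance, how one shows that the resolvent of a monotone operator is nonexpansive (7). We have not seen it applied to this theorem.

As in (6), the theorem concerns the factor $R^{-1}A$ in Equation 3, with $R$ known. To conclude that the bias itself vanishes, one must also control the factors involving $Z$ and $E(\delta\mid Z)$. The simulations in (6) show that bias can persist when treatment status never changes within students.

## 6. Appendix A

**Theorem.** *Under conditions 1 and 2 of Section 3.2, every element of $R^{-1}A$ is less than $C/(s\sqrt\lambda)$ in absolute value, and so the elements tend to zero uniformly as $T\to\infty$.*

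*Proof.* Since $R^{-1}A=I_n\otimes R_1^{-1}A_1$, we may take $n=1$ and omit the subscripts. Put $B=R^{-1}A=(b_{ij})$. Multiplying out $R=ASA'+\Psi$ gives

$$R\Psi^{-1}R\;=\;AS(A'\Psi^{-1}A)SA'+2ASA'+\Psi\;\succeq\;\lambda s^2AA',$$

because the last two summands are positive semidefinite, $A'\Psi^{-1}A\succeq\lambda I$, and $S^2\succeq s^2I$. Multiply on the left and right by the symmetric matrix $R^{-1}$ to get $\Psi^{-1}\succeq\lambda s^2BB'$. Comparing diagonal elements and using condition 2,

$$\lambda s^2\sum_{j=1}^d b_{ij}^2\;\le\;(\Psi^{-1})_{ii}\;=\;\sum_{t=1}^Ta_{it}^2\;\le\;\Big(\sum_{t=1}^T|a_{it}|\Big)^2\;<\;C^2.$$

Hence $|b_{ij}|<C/(s\sqrt\lambda)$ for all $i$ and $j$. Since $C$ and $s$ are fixed, this bound tends to zero by condition 1. □
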